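# A Short Proof of the Leave-One-Out Bound for Hypothesis Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In an erratum to "Stability and Hypothesis Transfer Learning", Kuzborskij and Orabona bound the mean squared difference between the risk and the Leave-One-Out error of Regularized Least Squares with biased regularization. This note gives a short, self-contained proof of their theorem, using only optimality of the least squares solution and a covariance identity. As in their work, inputs lie in the unit ball, labels are bounded by $B$, and the source hypothesis $f'$ is bounded. For $1/m\le\lambda\le1$ and truncation level $C\ge B+\|f'\|_\infty$, the proof gives $\mathcal O\big(C^2R_\mu(f')/(m\lambda)\big)$, which is the rate the erratum leaves open. Without truncation, it improves the dependence on $\lambda$ from $\lambda^{-3}$ to $\lambda^{-2}$. A separate short argument removes $\lambda$ from the truncated bound.

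## 1. Description of the Simplification

The erratum to Kuzborskij & Orabona (2013) proves its main theorem through hypothesis stability (Bousquet & Elisseeff, 2002). It needs a block matrix inversion, a spectral lemma, a lemma on differences of squares, and a stability estimate with nested truncations. It then imports from the conference paper a second moment theorem, two norm bounds, and a bound on the held-out loss. We know of no other proof of the theorem.

We make two changes. First, we measure the effect of deleting an example by its *training* residual, whereas Lemma 1 of the erratum uses its held-out residual. On average, training residuals are no larger than those of the source hypothesis, simply because $\boldsymbol 0$ is a candidate solution. This one fact controls both the stability and the held-out loss. Second, we measure stability in $L^2$, so the second moment theorem can be replaced by a few lines of computation.

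Both techniques have precedents. Stability bounds in terms of the training loss are used by Zhang (2003) and Srebro et al. (2010). The covariance argument is that of Feldman & Vondrák (2018) and Bousquet et al. (2020, Section 5); see also Kumar et al. (2013). The decomposition (6) and the deletion identity (7) below appear in the same form in Zou et al. (2026, Section 2). Celisse & Guedj (2016) study $L^q$ stability of ridge regression, with higher powers of $1/\lambda$. Our contribution is the combination, and the rates that it yields. No outside result on stability is used in the proofs.

Let $S=(z_1,\dots,z_m)$, with $z_i=(\boldsymbol x_i,y_i)$, be drawn i.i.d. from $\mu$, where $\|\boldsymbol x\|\le1$ and $|y|\le B$. Fix a bounded source hypothesis $f'$ and $\lambda>0$. Write $\ell(f,z)=(f(\boldsymbol x)-y)^2$ and $R_\mu(f)=\mathbb E_{z\sim\mu}\,\ell(f,z)$, and set

$$r_i=y_i-f'(\boldsymbol x_i),\qquad D=B+\|f'\|_\infty,\qquad \rho=R_\mu(f'),\qquad \alpha=m\lambda .$$

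Thus $|r_i|\le D$ and $\mathbb E\,r_i^2=\rho$. For $J\subseteq[m]=\{1,\dots,m\}$, the Regularized Least Squares (RLS) solution is

$$\boldsymbol w_J=\operatorname*{argmin}_{\boldsymbol u}\ \sum_{j\in J}(r_j-\boldsymbol x_j^\top\boldsymbol u)^2+\alpha\|\boldsymbol u\|^2 .$$

As in the erratum's Lemma 1, the weight $\alpha$ stays fixed when examples are deleted. Section 2.1 also covers the other normalization.

**Lemma 1.** *For every $J\subseteq[m]$ we have $\|\boldsymbol w_J\|\le D/\sqrt\lambda$. For $i\in J$, the training residual $e_i=r_i-\boldsymbol x_i^\top\boldsymbol w_J$ satisfies*

$$\mathbb E\,e_i^2\le\rho\qquad\text{and}\qquad\|\boldsymbol w_J-\boldsymbol w_{J\setminus i}\|\le|e_i|/\alpha .$$

*Proof.* Comparing $\boldsymbol w_J$ with $\boldsymbol 0$ gives

$$\sum_{j\in J}e_j^2+\alpha\|\boldsymbol w_J\|^2\le\sum_{j\in J}r_j^2 .\tag{1}$$

The right side is at most $mD^2$, which proves the norm bound. The $e_j$ are identically distributed, so taking expectations gives $\mathbb E\,e_i^2\le\rho$.

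The optimality condition is $\alpha\boldsymbol w_J=\sum_{j\in J}e_j\boldsymbol x_j$. Subtracting the one for $J\setminus i$ gives

$$\Big(\alpha\boldsymbol I+\sum_{j\in J\setminus i}\boldsymbol x_j\boldsymbol x_j^\top\Big)(\boldsymbol w_J-\boldsymbol w_{J\setminus i})=e_i\boldsymbol x_i .\tag{2}$$

The matrix is symmetric with eigenvalues at least $\alpha$, and $\|\boldsymbol x_i\|\le1$. □

## 2. Stronger HTL Guarantees through Squared Stability

We study the same Hypothesis Transfer Learning (HTL) algorithm as the erratum.

**Algorithm 1.** *Let $T_C$ be the projection of $\mathbb R$ onto $[-C,C]$, with $T_\infty$ the identity. Given the examples indexed by $J$, output*

$$f_J(\boldsymbol x)=T_C(\boldsymbol x^\top\boldsymbol w_J)+f'(\boldsymbol x).$$

Write $f_S$, $f_{\setminus i}$ and $f_{\setminus ij}$ for the outputs on $[m]$, $[m]\setminus\{i\}$ and $[m]\setminus\{i,j\}$. The Leave-One-Out (LOO) error and the quantity to be bounded are

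$$\hat R^{\mathrm{loo}}=\frac1m\sum_{i=1}^m\ell(f_{\setminus i},z_i),\qquad \mathcal E=\mathbb E_S\Big[\big(R_\mu(f_S)-\hat R^{\mathrm{loo}}\big)^2\Big].$$

**Theorem 1.** *Let $\lambda>0$ and $D\le C\le\infty$, and put $K=D+\min(C,D/\sqrt\lambda)$. Then Algorithm 1 satisfies*

$$\mathcal E\le K^2\rho\left(\frac1{\sqrt m}+\frac5{m\lambda}\right)^2 .$$

*In particular, if $1/m\le\lambda\le1$, then*

$$\mathcal E\le\frac{144\,C^2\rho}{m\lambda}\quad\text{for }C<\infty,\qquad\quad \mathcal E\le\frac{144\,D^2\rho}{m\lambda^2}\quad\text{for }C=\infty .\tag{3}$$

### 2.1. Implications of the Stronger Result

For $\lambda\ge1/m$, Theorem 1 of the erratum states, in the same two cases, that

$$\mathcal E=\mathcal O\left(C^2\,\frac{\sqrt{\rho\,T_{C^2}(\rho/\lambda)+\rho^2}}{m\lambda^{1.5}}\right),\qquad\quad \mathcal E=\mathcal O\left(\frac{D^2\rho}{m\lambda^3}\right).$$

The square root is at least $\rho$, so both statements follow from (3) when $\lambda\le1$. Any other fixed upper limit on $\lambda$ changes only the constants.

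Some upper limit is necessarily implicit in the erratum's $\mathcal O(\cdot)$. Indeed, take $\boldsymbol x=\boldsymbol 0$, $f'=0$ and $y\in\{0,B\}$. Then $\hat R^{\mathrm{loo}}$ is the average of the $y_i^2$, so

$$\mathcal E=\rho(B^2-\rho)/m\quad\text{for every }\lambda,\tag{4}$$

whereas the erratum's two rates tend to zero as $\lambda\to\infty$. The first inequality of our Theorem 1 needs no such limit.

The choice of normalization is immaterial for Theorem 1. Suppose that $m\ge2$, $\lambda\ge1/m$, and the LOO fits use the weight $(m-1)\lambda$. Theorem 1 with $\lambda'=(m-1)\lambda/m\ge\lambda/2$ compares this LOO error with the risk of the full-sample solution $\boldsymbol w'$ for $\lambda'$. It remains to compare $\boldsymbol w'$ with $\boldsymbol w=\boldsymbol w_{[m]}$. Their optimality conditions give

$$\Big((m-1)\lambda\boldsymbol I+\sum_j\boldsymbol x_j\boldsymbol x_j^\top\Big)(\boldsymbol w'-\boldsymbol w)=\lambda\boldsymbol w,$$

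so $\|\boldsymbol w'-\boldsymbol w\|\le\|\boldsymbol w\|/(m-1)$. By (1), $\mathbb E\|\boldsymbol w\|^2\le\rho/\lambda\le m\rho$. Both predictors have errors at most $\sqrt2K$, so their risks differ by $\mathcal O(K\sqrt{\rho/m})$ in $L^2$. Hence only the absolute constants change.

### 2.2. Proof of Theorem 1

For a random variable $X$, write $\|X\|_2=(\mathbb EX^2)^{1/2}$.

*Proof.* By Lemma 1, $|f_J(\boldsymbol x)-y|\le K$ for every $J$ and every example. Also, $T_C$ is $1$-Lipschitz. So for $i\in J$ and $z\sim\mu$ independent of $(z_j)_{j\in J}$, Lemma 1 gives

$$\|\ell(f_J,z)-\ell(f_{J\setminus i},z)\|_2\le2K\,\|\boldsymbol x^\top(\boldsymbol w_J-\boldsymbol w_{J\setminus i})\|_2\le\frac{2K\sqrt\rho}{\alpha}=:\beta .\tag{5}$$

Since $T_C(r_i)=r_i$, the same lemma with $J=[m]$ gives

$$|f_{\setminus i}(\boldsymbol x_i)-y_i|\le|\boldsymbol x_i^\top\boldsymbol w_{[m]\setminus i}-r_i|\le(1+1/\alpha)|e_i| .$$

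Therefore $\|\ell(f_{\setminus i},z_i)\|_2\le K(1+1/\alpha)\sqrt\rho=:\sigma$.

Now put $g_i=R_\mu(f_{\setminus i})-\ell(f_{\setminus i},z_i)$, so that

$$R_\mu(f_S)-\hat R^{\mathrm{loo}}=\frac1m\sum_i\big(R_\mu(f_S)-R_\mu(f_{\setminus i})\big)+\frac1m\sum_ig_i .\tag{6}$$

The first average has $L^2$ norm at most $\beta$, by (5) and Jensen's inequality.

For the second average, let $g_{ij}=R_\mu(f_{\setminus ij})-\ell(f_{\setminus ij},z_i)$ for $j\ne i$. Both $g_i$ and $g_{ij}$ are losses centered with respect to $z_i$, and centering does not increase the $L^2$ norm. Hence $\|g_i\|_2\le\sigma$ and, by (5), $\|g_i-g_{ij}\|_2\le\beta$.

Since $g_{ji}$ does not depend on $z_i$, integrating over $z_i$ first gives $\mathbb E[g_ig_{ji}]=\mathbb E[g_{ij}g_{ji}]=0$. Symmetrically, $\mathbb E[g_jg_{ij}]=0$. By the Cauchy-Schwarz inequality,

$$\mathbb E[g_ig_j]=\mathbb E\big[(g_i-g_{ij})(g_j-g_{ji})\big]\le\beta^2 .\tag{7}$$

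The second average in (6) thus has second moment at most $\sigma^2/m+\beta^2$, and

$$\sqrt{\mathcal E}\le\frac{\sigma}{\sqrt m}+2\beta\le K\sqrt\rho\left(\frac1{\sqrt m}+\frac5\alpha\right).\tag{8}$$

If $1/m\le\lambda\le1$, the bracket is at most $6/\sqrt{m\lambda}$ and $K\le2\min(C,D/\sqrt\lambda)$, which gives (3). □

### 2.3. Removing the Dependence on $\lambda$

This subsection is not needed for Theorem 1. It sharpens the second inequality in (5).

**Theorem 2.** *If $m\ge2$, $\lambda\ge1/m$ and $D\le C\le\infty$, then $\mathcal E\le361\,K^2\rho/m$.*

*Proof.* The proof above uses (5) only for $|J|\ge m-1$. Call the independent example $z_0$, and let $J^+=J\cup\{0\}$. For $k\in J^+$, let $e_k$ be the residual of $\boldsymbol w_{J^+}$ at $z_k$, and let $\boldsymbol u_k=\boldsymbol w_{J^+}-\boldsymbol w_{J^+\setminus k}$. Identity (2) and the two displayed bounds of Lemma 1 hold for $J^+$, since their proofs do not use the size of the set.

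Taking the inner product of (2) with $\boldsymbol u_k$ gives

$$\sum_{j\in J^+\setminus k}(\boldsymbol x_j^\top\boldsymbol u_k)^2\le e_k\,\boldsymbol x_k^\top\boldsymbol u_k\le e_k^2/\alpha .$$

Since $\alpha\ge1$, exchangeability yields $\mathbb E(\boldsymbol x_j^\top\boldsymbol u_k)^2\le\rho/|J|\le2\rho/m$ for $j\ne k$.

Let $\boldsymbol v=\boldsymbol w_J-\boldsymbol w_{J\setminus i}$, and let $\boldsymbol A$ be the matrix in (2). Applying (2) to $J$ and to $J^+$ gives

$$\boldsymbol A\boldsymbol v=(e_i+\boldsymbol x_i^\top\boldsymbol u_0)\,\boldsymbol x_i,\qquad \boldsymbol A\boldsymbol u_i=e_i\boldsymbol x_i-(\boldsymbol x_0^\top\boldsymbol u_i)\,\boldsymbol x_0 .$$

Subtracting, we get $\|\boldsymbol v-\boldsymbol u_i\|\le|\boldsymbol x_i^\top\boldsymbol u_0|+|\boldsymbol x_0^\top\boldsymbol u_i|$, and so $\|\boldsymbol x_0^\top\boldsymbol v\|_2\le3\sqrt{2\rho/m}$. We may therefore take $\beta=6K\sqrt{2\rho/m}$ in the first inequality of (8). As $\sigma\le2K\sqrt\rho$ and $2+12\sqrt2<19$, the claim follows. □

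## 3. Conclusions

The erratum's theorem follows from Lemma 1 and the covariance identity (7). For truncation at a finite level $C\ge D$ and $1/m\le\lambda\le1$, Chebyshev's inequality and (3) show that, with probability at least $1-\delta$,

$$R_\mu(f_S)\le\hat R^{\mathrm{loo}}+12\,C\sqrt{\frac{R_\mu(f')}{m\lambda\delta}} .$$

This is the form of bound that the erratum poses as an open problem.

For $m\ge2$ and $\lambda\ge1/m$, Theorem 2 gives $\mathcal E=\mathcal O(C^2R_\mu(f')/m)$ with no dependence on $\lambda$. Example (4), with $C=B$ and $\rho\le B^2/2$, shows that this rate cannot be improved in general. Without truncation, Theorem 2 gives $\mathcal O(D^2R_\mu(f')/(m\lambda))$ for $1/m\le\lambda\le1$, and we do not claim a matching lower bound in that case.

## References

Bousquet, O. and Elisseeff, A. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

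Bousquet, O., Klochkov, Y., and Zhivotovskiy, N. Sharper bounds for uniformly stable algorithms. In *Conference on Learning Theory*, 2020. arXiv:1910.07833.

Celisse, A. and Guedj, B. Stability revisited: new generalisation bounds for the Leave-one-Out. arXiv:1608.06412, 2016.

Feldman, V. and Vondrák, J. Generalization bounds for uniformly stable algorithms. In *Advances in Neural Information Processing Systems*, 2018. arXiv:1812.09859.

Kumar, R., Lokshtanov, D., Vassilvitskii, S., and Vattani, A. Near-optimal bounds for cross-validation via loss stability. In *International Conference on Machine Learning*, 2013.

Kuzborskij, I. and Orabona, F. Stability and hypothesis transfer learning. In *International Conference on Machine Learning*, 2013.

Kuzborskij, I. and Orabona, F. Correction to "Stability and Hypothesis Transfer Learning". Erratum to the preceding paper.

Srebro, N., Sridharan, K., and Tewari, A. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.

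Zhang, T. Leave-one-out bounds for kernel methods. *Neural Computation*, 15(6):1397–1437, 2003.

Zou, H., Rahnama Rad, K., and Maleki, A. A stability theory of cross-validation: bias and variance in high dimensions. arXiv:2612.22189, 2026.
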